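\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{\bf Renewable high-dimensional tail risk regression\\ at all levels with optimal storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renewable methods for expected shortfall (ES) regression discard the raw data, so the tail level must be fixed before the stream begins. Running such a method on a grid of levels multiplies its storage by a power of the sample size $N$. We show that this cost can be avoided. For a linear model with $p$ covariates and $s$-sparse coefficients, we give a one-pass procedure that recovers the quantile and ES coefficients on a whole interval of levels at the offline rate. Up to logarithmic factors, its working memory and its time per observation are $O(p)$, as for a single level. Debiased versions of both coefficient curves satisfy functional central limit theorems, and the ES curve has the offline asymptotic variance. One summary thus supports simultaneous inference for the spectral and coherent risk measures generated by these levels, even if they are chosen after the data are gone. We also determine the storage that estimation at all levels requires. Up to logarithmic factors it is $p+s^{3/4}N^{1/4}$ bits for ES and $p+\sqrt{sN}$ bits for quantiles, and our procedure attains both.
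\end{abstract}

\section{Introduction}

Expected shortfall (ES) averages an outcome over its worst $\tau$-fraction, and its users rarely settle on one $\tau$. Bank regulation has moved from the 99\% value-at-risk to the 97.5\% ES, and insurers compare several layers of one claim distribution. There is also a structural reason to want many levels. Spectral risk measures are mixtures of ES over $\tau$ \citep{Acerbi}, and law-invariant coherent risk measures are worst cases over such mixtures \citep{Kusuoka}. The basic object of tail risk analysis is therefore the curve $\tau\mapsto ES_\tau$.

ES is elicitable jointly with its quantile but not alone \citep{FZ}, and ES regression is usually fitted in two steps. \citet{He} studied the two-step estimator with many regressors. \citet{Zhang} obtained sparse estimation and debiased inference at one level. For quantile regression with all data in memory, \citet{BC} proved rates that are uniform in the level, and \citet{BK} and \citet{GW} developed uniform inference. Large-scale methods for the quantile process work on a grid of levels and pay for each grid point \citep{VCC,CFM}.

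Renewable estimation replaces past observations by a summary \citep{LS,Han21,Xie,Gao}. \citet{Rao} brought it to high-dimensional ES regression, and \citet{Wang} gave a robust version that also retains past gradients. Both store $p\times p$ matrices and serve one prespecified level. \citet{Rao} close by asking for a single renewable system that covers other tail risk measures too. The obvious constructions are expensive. Under a bounded conditional density, interpolating the ES curve to accuracy $N^{-1/2}$ takes about $N^{1/4}$ levels. Running the existing methods in parallel then stores $p^2N^{1/4}$ numbers. Even a linear-memory solver in the style of \citet{ANW} or \citet{Han24} would store $pN^{1/4}$. Treating the levels one after another saves memory, but leaves only $N^{3/4}$ observations for each.

We show that the levels can be treated one after another with no loss of accuracy. Our contributions are the following.

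(1). We estimate the quantile and ES coefficients uniformly over an interval of levels at the rate $\{s\log(pN)/N\}^{1/2}$. The working memory is $O(p\log^5N)$ numbers and the time per observation is $O(p\log^4N)$. The supports may change with the level, and the batches may have any sizes. To our knowledge, no earlier algorithm, even an offline one, attains this rate for the whole sparse quantile process in time nearly linear in the size of the data.

(2). We prove a uniform linear expansion for a debiased ES coefficient curve, with the influence function of the offline estimator. It gives a functional central limit theorem and exact asymptotic bands when $s\log(pN)\log N=o(\sqrt N)$, with no condition on the number of batches. The storage is $p+N^{1/4}$ up to logarithms: the dimension and the number of levels add rather than multiply. For the quantile curve we obtain a limit theorem and bands when $s\log(pN)=o(N^{1/3})$.

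(3). We prove storage lower bounds for arbitrary one-pass procedures. They match our estimation procedure up to logarithms, and they show that the term $N^{1/4}$ in (2) is necessary.

The idea is that the estimating functions at two levels a distance $\delta$ apart differ by a variable of variance $O(\delta)$. About $\delta N$ observations therefore estimate the mean difference to accuracy $N^{-1/2}$. There are $1/\delta$ differences at scale $\delta$, so one stream suffices for that scale. Visiting all scales in depth-first order keeps only logarithmically many vectors in memory. The allocation of samples is that of multilevel Monte Carlo \citep{Heinrich,Giles}. Recursive gradient differences go back to \citet{Nguyen}, and \citet{Asi} arranged them on a binary tree for a single optimization problem. Here the tree runs along the path of solutions, and each node depends on earlier estimates. We pass estimated \emph{moments} down the tree, so that first-step errors are not multiplied by a condition number at each generation.

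Section 2 describes the procedure, Section 3 states the theory, and Section 4 concludes. The proofs and technical lemmas are in the Appendix.

{\bf Notations.} We write $\|\cdot\|_r$ for the $\ell_r$-norm, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and $e_l$ for the $l$-th unit vector. We take $p\ge2$ and $1\le s\le p$. Positive constants $c,C$, and those hidden in $\lesssim$, depend only on the interval of levels and on the constant $K\ge1$ in the assumptions.

\section{Methodology}

\subsection{The model and the two-step equations}

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\R^p\times\R$. Fix an interval $\T=[\tau_-,\tau_+]\subset(0,1)$ of length $|\T|>0$. Write $Q_\tau=Q_\tau(Y\mid X)$ for the conditional quantile. We assume that
\begin{equation}\label{model}
Q_\tau=X^\top\beta^*(\tau),\qquad ES_\tau(Y\mid X)=\frac1\tau\int_0^\tau Q_x\,dx=X^\top\theta^*(\tau),\qquad\tau\in\T .
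\end{equation}
Put $\vt^*(\tau)=\tau\theta^*(\tau)$ and $w^*(\tau)=(\beta^*(\tau),\vt^*(\tau))$. The surrogate response of the two-step method is
\[
Z_\tau(\beta)=\min(Y-X^\top\beta,0)+\tau X^\top\beta .
\]
For $w=(\beta,\vt)\in\R^{2p}$ we stack the two estimating functions:
\[
V_\tau(w)=\Big(X\{\I(Y\le X^\top\beta)-\tau\},\ X\{X^\top\vt-Z_\tau(\beta)\}\Big),\qquad G_\tau(w)=\E V_\tau(w).
\]
Then $G_\tau(w^*(\tau))=0$. Given an estimate $g$ of $G_\tau(w)$, let $\mathcal S_\lambda(w,g)$ denote one proximal step. It soft-thresholds each coordinate of $w-\eta g$ at $\eta\lambda$, and then projects each $p$-dimensional block onto the Euclidean ball of radius $K$.

\subsection{Online estimation}

The procedure uses an upper bound $s$ on the sparsity and three tuning constants $\eta>0$, $q\in(0,1)$ and $A\ge1$. It divides the stream into epochs of lengths $n_1,2n_1,4n_1,\dots$. For an epoch of length $n$, set
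\[
L=\log_2n,\quad \ell=\log(pn),\quad \lambda=A\sqrt{\ell/n},\quad \eps=\sqrt s\,\lambda,\quad k=L^4,\quad H=|\T|/k .
\]
Here $n_1\ge4$ is the smallest power of two such that $\eps\le H$ for $n=n_1$ and all larger powers of two. It exceeds $s\log p$ only by logarithmic factors. Observations enter only through running sums, so epochs need not be aligned with the arriving batches.

Split $\T$ into $k$ intervals of length $H$, called \emph{lanes}. The left endpoint $t$ of a lane is its \emph{anchor}, and $t(\tau)$ is the anchor of the lane containing $\tau$. All lanes run the following stages in parallel on the same observations.

\emph{Stage 1: the anchor.} Start from $w=0$. Take from the first quarter of the epoch consecutive blocks of sizes
\[
m^{(r)}=\lfloor(1-q)q^{R-r}n/4\rfloor,\qquad r=1,\dots,R,
\]
where $R$ is the largest integer for which $m^{(1)}\ge\ell$. On block $r$, compute the average $g$ of $V_t(w)$ and replace $w$ by $\mathcal S_{\lambda_r}(w,g)$, with $\lambda_r=A(\ell/m^{(r)})^{1/2}$. Call the result $w_0$. Let $g_0$ be the average of $V_t(w_0)$ over the second quarter of the epoch.

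\emph{Stage 2: the sweep.} Let $d=\lfloor\log_2(H/\eps)\rfloor$ and $h=2^{-d}H\in[\eps,2\eps)$. Node $j\in\{0,\dots,2^d\}$ represents the level $t+jh$. For $j\ge1$, let $\nu(j)$ be the largest power of two dividing $j$, and define
\[
\pi(j)=j-\nu(j),\qquad \delta_j=\nu(j)h,\qquad m_j=\lfloor n\delta_j/(2HL)\rfloor .
\]
We call $\pi(j)$ the parent of $j$. Since $d\le L/2$, we have $\sum_j\delta_j=(d/2+1)H\le LH$. Hence consecutive blocks $B_1,B_2,\dots$ of sizes $m_1,m_2,\dots$ fit into the second half of the epoch. For $j=1,\dots,2^d$, compute
\begin{equation}\label{sweep}
w_j=\mathcal S_\lambda(w_{j-1},g_{j-1}),\qquad
g_j=g_{\pi(j)}+\operatorname{ave}_{B_j}\big\{V_{t+jh}(w_j)-V_{t+\pi(j)h}(w_{\pi(j)})\big\}.
\end{equation}
The coefficients come from the preceding node, while the moments come from the parent. After step $j$, delete all nodes except $j,\pi(j),\pi(\pi(j)),\dots,0$. At most $d+2$ nodes remain. No deleted node is needed again: if $\pi(j')\le j<j'$, then $\pi(j')$ is obtained from $j$ by clearing its lowest binary digits.

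\emph{Recording.} To record a quantity \emph{at spacing $x$} is to save it, during the sweep, at every $J$-th node, where $J$ is the largest power of two not exceeding $\min\{2^d,\max(1,x/h)\}$. The gaps between saved levels are at most $\max(x,h)$, and all lanes together save at most $2k+2/x$ values. We record the $s$ entries of $\vt_j$ that are largest in absolute value at spacing $\sqrt\eps$. If quantiles are wanted, we do the same for $\beta_j$ at spacing $\eps$. Linear interpolation within each lane gives $\hat\vt(\tau)$ and $\hat\beta(\tau)$. After $N\ge n_1$ observations, we report the curves $\hat\beta_N(\tau)$ and $\hat\theta_N(\tau)=\hat\vt(\tau)/\tau$ from the last completed epoch.

\subsection{Online inference}

Fix a unit vector $a$, for example a coordinate vector. Let $\Sigma=\E XX^\top$ and $u^*=\Sigma^{-1}a$. In each epoch we obtain $\hat u$ by the iteration of Stage 1, with estimating function $XX^\top u-a$. We consider two targets $\phi$, each with a score $D$:
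\begin{align*}
\text{ES:}\quad&\phi(\tau)=\tau a^\top\theta^*(\tau),& D_\tau&=a^\top\vt+(X^\top u)\{Z_\tau(\beta)-X^\top\vt\};\\
\text{quantile:}\quad&\phi(\tau)=a^\top\beta^*(\tau),& D_\tau&=a^\top\beta+(X^\top u)(X^\top v)\{\tau-\I(Y\le X^\top\beta)\}.
\end{align*}
The vector $v$ estimates the derivative $\dot\beta^*(\tau)$ by a difference quotient, as in \citet{HK}. To obtain it, run a twin of each lane with all levels shifted by $\kappa=\pm|\T|\sqrt\eps/4$, taking the plus sign when the anchor lies in the lower half of $\T$. Let $v_j$ be the projection of $(\beta_j^{\rm twin}-\beta_j)/\kappa$ onto the ball of radius $K^2$. The ES target needs no twins.

Let $D^{(j)}$ be the score at level $t+jh$ evaluated at $(w_j,v_j,\hat u)$. Alongside \eqref{sweep}, compute
\[
\Delta_0=0,\qquad\Delta_j=\Delta_{\pi(j)}+\operatorname{ave}_{B_j}\{D^{(j)}-D^{(\pi(j))}\}.
\]
Record $\Delta_j$, clipped to $[-2K,2K]$, at spacing $(nL)^{-1/4}$, and interpolate within lanes. The resulting curve $\hat\Delta(\tau)$ estimates $\phi(\tau)-\phi(t(\tau))$.

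Write $\hat D_t$ for the score $D^{(0)}$ of the lane with anchor $t$. Each observation $i$ of the \emph{next} epoch contributes a curve $\Phi_i$, and the debiased estimator is their average:
\begin{equation}\label{deb}
\Phi_i(\tau)=\hat D_{t(\tau)}(X_i,Y_i)+\hat\Delta(\tau),\qquad
\tilde\phi_N(\tau)=\frac1{N-n_1}\sum_{i=n_1+1}^N\Phi_i(\tau).
\end{equation}
For each epoch we keep only $k$ running sums and the recorded values of $\hat\Delta$.

Let $\hat\Gamma(\tau,\tau')$ be the sample covariance of $\Phi_i(\tau)$ and $\Phi_i(\tau')$ over the last completed epoch. It is a $k\times k$ matrix indexed by anchors. Put $\hat\sigma^2(\tau)=\hat\Gamma(\tau,\tau)$, and let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\max_t|\xi_t|/\hat\sigma(t)$ for $\xi\sim N(0,\hat\Gamma)$. Our confidence band is
\begin{equation}\label{band}
\tilde\phi_N(\tau)\pm\hat c_\alpha\hat\sigma(\tau)/\sqrt N,\qquad\tau\in\T .
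\end{equation}

\section{Theory}

Model \eqref{model} is assumed throughout. We take $\eta$ sufficiently small, then $q$ sufficiently close to one, and then $A$ sufficiently large, all depending only on $K$ and $\T$. Write $\ell_N=\log(pN)$.

\subsection{Estimation error bounds}

\begin{assumption}\label{A1}
The first coordinate of $X$ is $1$, $\|X^\top z\|_{\psi_2}\le K\|z\|_2$ for all $z$, and $\Sigma\succeq K^{-1}I$.
\end{assumption}

\begin{assumption}\label{A2}
The response has a conditional density $f(y\mid X)\le K$. The matrix $\mathcal J(\beta)=\E\{f(X^\top\beta\mid X)XX^\top\}$ satisfies $\mathcal J(\beta)\succeq K^{-1}I$ whenever $\|\beta-\beta^*(\tau)\|_2\le K^{-1}$ for some $\tau\in\T$. Moreover, $\|(e_l^\top X)\min(Y,0)\|_{\psi_1}\le K$ for all $l$.
\end{assumption}

\begin{assumption}\label{A3}
For each $\tau\in\T$, the vectors $\beta^*(\tau)$ and $\theta^*(\tau)$ have at most $s$ nonzero entries and Euclidean norm at most $K$.
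\end{assumption}

The density need not be continuous, and the union of the supports over $\tau$ is unrestricted.

\begin{theorem}[Estimation at all levels]\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, for each $N\ge n_1$, with probability at least $1-16(pN)^{-2}$,
\[
\sup_{\tau\in\T}\Big\{\|\hat\beta_N(\tau)-\beta^*(\tau)\|_2+\|\hat\theta_N(\tau)-\theta^*(\tau)\|_2\Big\}\le C\sqrt{\frac{s\ell_N}N},
\]
and the corresponding $\ell_1$-errors are at most $Cs\sqrt{\ell_N/N}$. With probability at least $1-1/p$, these bounds hold for all $N\ge n_1$ at once.
\end{theorem}

When $p$ is at least a power of $N$, this is the rate that \citet{Zhang} obtain at one level with all data in memory.

\begin{proposition}[Cost]\label{P1}
Up to time $N$, the procedure uses $O(p\log^5N)$ numbers of working memory. Its outputs take a further $O(s^{3/4}N^{1/4})$ numbers for $\hat\theta_N$, $O(\sqrt{sN})$ for $\hat\beta_N$, and $O\{(N\log N)^{1/4}\}$ for \eqref{deb} and \eqref{band}. Each output can be produced without storing the others. The time per observation is $O(p\log^4N)$, plus $O(\log^8N)$ for $\hat\Gamma$. It suffices to hold each number with $O(\ell_N)$ bits.
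\end{proposition}

\subsection{Asymptotic normality}

\begin{assumption}\label{A4}
The vector $u^*=\Sigma^{-1}a$ has at most $s$ nonzero entries.
\end{assumption}

\begin{assumption}[for the quantile target only]\label{A5}
On $[Q_{\tau_-}-K^{-1},Q_{\tau_+}+K^{-1}]$, the density $f(\cdot\mid X)$ is $K$-Lipschitz and at least $K^{-1}$.
\end{assumption}

For a coordinate vector $a$, Assumption \ref{A4} is the sparse projection condition of \citet{Rao}. Define the influence functions and bias levels
\begin{align*}
\text{ES:}\quad&\psi_\tau=(X^\top u^*)\{Z_\tau(\beta^*(\tau))-X^\top\vt^*(\tau)\},& b_N&=s\ell_N\log(N)/N;\\
\text{quantile:}\quad&\psi_\tau=(X^\top u^*)\{\tau-\I(Y\le Q_\tau)\}/f(Q_\tau\mid X),& b_N&=(s\ell_N/N)^{3/4}.
\end{align*}
Let $\Gamma(\tau,\tau')=\E\psi_\tau\psi_{\tau'}$. In limits, $p$, $s$, $a$ and the law of $(X,Y)$ may depend on $N$, while $K$ and $\T$ are fixed.

\begin{theorem}[Uniform expansion and asymptotic distribution]\label{T2}
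Suppose that Assumptions \ref{A1}--\ref{A4} hold, together with Assumption \ref{A5} for the quantile target. For every $N\ge2n_1$,
\begin{equation}\label{bahadur}
\E\sup_{\tau\in\T}\Big|\tilde\phi_N(\tau)-\phi(\tau)-\frac1N\sum_{i=1}^N\psi_\tau(X_i,Y_i)\Big|\le C\Big(\frac1{\sqrt{N\log N}}+b_N\Big).
\end{equation}
If $\sqrt N\,b_N\to0$ and $\Gamma$ converges pointwise, then $\sqrt N(\tilde\phi_N-\phi)$ converges weakly in $\ell^\infty(\T)$ to a continuous centered Gaussian process with the limiting covariance.
\end{theorem}

The sum in \eqref{bahadur} runs over all $N$ observations at every level, although the sweep sees most levels on a vanishing fraction of the stream. For an ES coefficient, $\Gamma(\tau,\tau)$ is the offline variance of \citet{Zhang}, written $\sigma_I^2/\sigma_\omega^4$ by \citet{Rao}.

\begin{theorem}[Variance estimation and simultaneous inference]\label{T3}
Under the assumptions used for \eqref{bahadur}, suppose that $\sqrt N\,b_N\to0$. Then $\sup_{\tau,\tau'}|\hat\Gamma-\Gamma|\to0$ in probability, and the band \eqref{band} covers the whole curve $\phi$ with probability tending to $1-\alpha$. For the ES target and any probability measure $\mu$ on $\T$,
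\[
\frac{\sqrt N\int\{\tilde\phi_N(\tau)/\tau-a^\top\theta^*(\tau)\}\,d\mu(\tau)}{\{\iint\hat\Gamma(\tau,\tau')(\tau\tau')^{-1}d\mu(\tau)d\mu(\tau')\}^{1/2}}\stackrel d\longrightarrow N(0,1).
\]
\end{theorem}

The vector $\int\theta^*d\mu$ is the regression coefficient of the spectral risk measure with mixing measure $\mu$. Theorem \ref{T3} gives Wald intervals for its projection on $a$, with $\mu$ named after the stream.

Next let $a$ be a positive multiple of a covariate profile. Up to sign and scale, a coherent risk measure with Kusuoka set $\mathcal M$ takes the value $\inf_{\mu\in\mathcal M}\int a^\top\theta^*d\mu$ at that profile. This expression is monotone in the curve. Applying it to the two edges of \eqref{band}, divided by $\tau$, gives intervals that hold simultaneously for all sets $\mathcal M$ of probability measures on $\T$. The risk measure may therefore be selected after looking at the results.

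\subsection{Storage lower bounds}

An \emph{$M$-bit procedure} keeps a state in $\{0,1\}^M$. It updates the state after each observation by an arbitrary rule, which may be randomized and may depend on time. After observation $N$ it is given $\tau\in\T$ and returns an estimate. It \emph{achieves} an error bound if, for every $\tau\in\T$ and every law satisfying \eqref{model} and Assumptions \ref{A1}--\ref{A3}, the bound holds with probability at least $3/4$.

\begin{theorem}[Necessary storage]\label{T4}
Let $K$ be sufficiently large and fix $C_0\ge1$. There is $c>0$, depending on $C_0$ and $\T$, such that the following holds whenever $N\ge2$, $2\le s\le p/25$ and $s\ell_N\log N\le cN$.

(i) Achieving $\|\hat\theta(\tau)-\theta^*(\tau)\|_2\le C_0\sqrt{s\ell_N/N}$ requires $M\ge c\,(p/\ell_N+s^{3/4}N^{1/4}/\sqrt{\ell_N})$.

(ii) Achieving $\|\hat\beta(\tau)-\beta^*(\tau)\|_2\le C_0\sqrt{s\ell_N/N}$ requires $M\ge c\,(p+\sqrt{sN})/\ell_N$.

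(iii) Achieving $|\hat\theta_l(\tau)-\theta_l^*(\tau)|\le C_0/\sqrt N$ for one fixed $l$ requires $M\ge cN^{1/4}$, even if $\Sigma=I$.

\noindent The term $p/\ell_N$ in (i) and (ii) is necessary even when $\tau$ is known in advance.
\end{theorem}

Theorems \ref{T1} and \ref{T4} and Proposition \ref{P1} together give the following.

\begin{corollary}
In the setting of Theorem \ref{T4}, let $C_0$ be sufficiently large and $N\ge n_1$. Up to powers of $\log(pN)$, the least storage for estimation at the offline rate at all levels is
\[
p+s^{3/4}N^{1/4}\ \text{ bits for ES},\qquad p+\sqrt{sN}\ \text{ bits for quantiles}.
\]
In particular, when $p\ge\sqrt{sN}$, all levels cost the same as one level, up to such factors.
\end{corollary}

\section{Conclusion}

A renewable analysis of tail risk need not commit to a level or a risk measure in advance. One pass recovers the sparse quantile and ES coefficient curves at the offline rate with essentially the least possible storage. It also reproduces the offline limit law of a debiased ES coefficient at every level.

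The results have limits. The interval $\T$ is fixed, so extreme levels, and risk measures that charge levels outside $\T$, are not covered. The sweep treats different levels at different times and relies on the observations being identically distributed. We assume light tails, unlike \citet{Wang}, and a prespecified loading $a$. We have not shown that the term $p$ is necessary for inference alone. Finally, the logarithmic factors are not optimized and would dominate at moderate $N$; we report no numerical experiments.

\appendix
\section{Proof of main theorems}

The lemmas cited here are proved in Appendix B. The expectation of a fitted score is taken over a new observation, with the fitted values held fixed.

\begin{proof}[Proof of Theorem \ref{T1}]
Fix an epoch. Until $A$ is chosen, no constant depends on $A$. Let $\|\cdot\|_*$ be the norm of Lemma \ref{L1}, and in each lane put $E_j=\|w_j-w^*(t+jh)\|_*$. Twins are treated as further lanes.

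\emph{The anchors.} Consider an average of $m\ge\ell$ fresh values of one coordinate of $V_t(w)$ or of $XX^\top u-a$. By Lemma \ref{L2} and Chernoff's bound, it deviates from its conditional mean by more than $(A/8)\sqrt{\ell/m}$ with probability at most
\begin{equation}\label{prob}
2\exp\{(C-cA)\ell\}.
\end{equation}
Suppose that no such deviation occurs in Stage 1. We have $\lambda_r\lesssim\lambda q^{-(R-r)/2}$, and $q^R\lesssim\ell/n$ because $R$ is maximal. Lemma \ref{L1} gives
\begin{equation}\label{anchor}
E_0\le Cq^R+C\eps\sum_{r\le R}q^{(R-r)/2}\le C_1\eps,\qquad\|g_0-G_t(w_0)\|_\infty\le\lambda/4 .
\end{equation}
Under Assumption \ref{A4}, the same argument gives $\|\hat u-u^*\|_2\lesssim\eps$.

\emph{The sweep.} Since $w^*$ is Lipschitz and $h<2\eps$, Lemma \ref{L1} also gives
\begin{equation}\label{track}
\|g_{j-1}-G_{t+(j-1)h}(w_{j-1})\|_\infty\le\lambda\quad\Longrightarrow\quad E_j\le qE_{j-1}+C_2\eps .
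\end{equation}
Enlarge $C_1$ so that $C_1\ge C_2/(1-q)$. Let $I_j$ indicate that $E_{j'}\le C_1\eps$ for all $j'\le j$ in all lanes. It is determined before block $B_j$ is read. When $I_j=1$,
\[
\|w_j-w_{\pi(j)}\|_2\le2C_1\eps+C\delta_j\lesssim\delta_j .
\]

Fix a lane and a coordinate. Let $\zeta_j$ be $I_j$ times the difference between the block average in \eqref{sweep} and its conditional mean. Since $H\le L^{-4}$ and $\delta_j\ge\eps$,
\[
m_j\ge n\delta_jL^3/4\ge\sqrt{n\ell}\,L^3/4 .
\]
By Lemma \ref{L2}, for $|z|\le c\sqrt{n\ell}\,L^3$,
\[
\log\E(e^{z\zeta_j}\mid\text{data before }B_j)\le Cz^2\delta_j/m_j\le Cz^2/(nL^3).
\]
The chain $\mathcal C(j)=\{j,\pi(j),\pi(\pi(j)),\dots\}\setminus\{0\}$ is deterministic and has at most $L$ elements. Successive conditioning therefore yields
\begin{equation}\label{chain}
\log\E\exp\Big(z\sum_{j'\in\mathcal C(j)}\zeta_{j'}\Big)\le\frac{Cz^2}{nL^2},\qquad|z|\le c\sqrt{n\ell}\,L^3 .
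\end{equation}
Taking $z=\pm c\sqrt{n\ell}$ shows that the sum exceeds $\lambda/4$ in absolute value with probability at most \eqref{prob}.

There are at most $(pn)^C$ choices of lane, coordinate, round and node. Choose $A$ so large that the event $\mathcal E$, on which none of the above deviations occurs, has probability at least $1-(pn)^{-2}/2$. On $\mathcal E$ we argue by induction, starting from \eqref{anchor}. If $I_j=1$, then $I_{j'}=1$ for all $j'\le j$, and the conditional means in \eqref{sweep} telescope along $\mathcal C(j)$. Each coordinate of $g_j-G_{t+jh}(w_j)$ is thus the corresponding coordinate of $g_0-G_t(w_0)$ plus $\sum_{\mathcal C(j)}\zeta_{j'}$. Its absolute value is at most $\lambda/2$, and \eqref{track} gives $I_{j+1}=1$. Hence $E_j\le C_1\eps$ at every node.

\emph{Interpolation.} Keeping the $s$ largest entries at most doubles the distance to an $s$-sparse vector. By Lemma \ref{L1}, $\beta^*$ is Lipschitz and is the derivative of $\vt^*$. Interpolation therefore adds $O(h)$ to the error of $\hat\beta$ and $O(\eps+h^2)$ to that of $\hat\vt$. Both errors are $O(\eps)$ uniformly on $\T$. The error vectors have at most $3s$ nonzero entries, which gives the $\ell_1$-bounds.

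The last completed epoch has length between $N/4$ and $N$. This proves the first claim, and a union bound over epochs proves the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
There are at most $2k$ lanes, each holding $O(L)$ vectors of length $O(p)$. An observation, or the end of a block, costs $O(p)$ operations per lane. The records for $\hat\theta$ and $\hat\beta$ take $O\{s(k+\eps^{-1/2})\}$ and $O\{s(k+\eps^{-1})\}$ numbers, including indices. The terms $sk$ are absorbed in the working memory. Inference takes $O\{k^2+(nL)^{1/4}\}$ numbers per epoch, and these counts sum to $O\{(N\log N)^{1/4}\}$. Updating $\hat\Gamma$ takes $O(k^2)$ operations.

For finite precision, clip every summand at $\pm(pn)^{C}$, and round summands, averages and iterates toward zero to multiples of $(pn)^{-4}$. All summands have bounded fourth moments. For large $C$, clipping occurs in the epoch with probability at most $(pn)^{-2}/2$, and it changes a summand by at most $(pn)^{-4}$ in $L^2$. Rounding adds $O\{L(pn)^{-4}\}$ to the error of a coordinate of $g_j$ or of $\Delta_j$. It adds $O\{\sqrt p\,(pn)^{-4}\}$ to the error of an iterate at each step. These amounts are absorbed by the gap between $\lambda/2$ and $\lambda$, by the term $C_2\eps$ in \eqref{track}, and by the remainders in the next two proofs.
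\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\gamma=2$ for ES and $\gamma=3/2$ for quantiles. Fix an epoch of length $n$.

\emph{The increments within a lane.} For the quantile target, $\dot\beta^*$ is Lipschitz by Lemma \ref{L3}. So $I_j=1$ implies
\[
\|v_j-\dot\beta^*(t+jh)\|_2\lesssim\eps/|\kappa|+|\kappa|\lesssim\sqrt\eps,\qquad\|v_j-v_{\pi(j)}\|_2^2\lesssim\delta_j .
\]
For either target, Lemma \ref{L3} then shows that on $\mathcal E$,
\begin{equation}\label{bias}
|\E D^{(j)}-\phi(t+jh)|\lesssim\eps^\gamma\quad\text{at every node}.
\end{equation}
When $I_j=1$, Lemma \ref{L2} applies to $D^{(j)}-D^{(\pi(j))}$ with $r\lesssim\delta_j$. Thus \eqref{chain} also holds for the centered block averages that make up $\Delta_j$. Take $z=\pm c\sqrt n\,L^{3/2}$ and a union bound over at most $n^C$ nodes. With probability at least $1-n^{-2}$, all these chain sums are $O\{(nL)^{-1/2}\}$.

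The derivative of $\phi$ is Lipschitz, so interpolation adds $O\{(nL)^{-1/2}+\eps^2\}$. Clipping does no harm because $|\phi|\le K$, and it keeps the error bounded on the exceptional events. Therefore
\begin{equation}\label{incr}
\E\sup_\tau|\hat\Delta(\tau)-\phi(\tau)+\phi(t(\tau))|\lesssim(nL)^{-1/2}+\eps^\gamma .
\end{equation}

\emph{The next epoch.} The score at the true parameters is $D_t^*=\phi(t)+\psi_t$. With $t=t(\tau)$,
\[
\Phi_i(\tau)-\phi(\tau)-\psi_\tau=(\hat D_t-D_t^*)+(\psi_t-\psi_\tau)+\{\hat\Delta(\tau)-\phi(\tau)+\phi(t)\}.
\]
Sum this identity over the first $m\le2n$ observations of the next epoch. We bound the expected supremum of each of the three sums.

On $\mathcal E$, the variable $\hat D_t-D_t^*$ has conditional mean $O(\eps^\gamma)$ by \eqref{bias}, and conditional second moment $O(\eps)$ by Lemma \ref{L2}. Off $\mathcal E$, both are bounded. Bounding a maximum over $k$ anchors by the root of the sum of squares, the first sum contributes $O(n\eps^\gamma+L^2\sqrt{n\eps})$. By considering the cases $\eps\le L^{-5}$ and $\eps>L^{-5}$, we see that $L^2\sqrt{n\eps}\lesssim\sqrt{n/L}+n\eps^2$. The second sum contributes $O(\sqrt{nHL}+L)$ by Lemma \ref{L4}. The third is controlled by \eqref{incr}. Together they contribute
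\[
O(\sqrt{n/L}+n\eps^\gamma).
\]
Over all epochs, the terms $\sqrt{n/L}$ sum to $O(\sqrt{N/\log N})$. The terms $n\eps^\gamma$ sum to $O(s\ell_N\log N)$ if $\gamma=2$, and to $O\{N^{1/4}(s\ell_N)^{3/4}\}$ if $\gamma=3/2$. In both cases this is $O(Nb_N)$. Dividing by $N-n_1\ge N/2$ proves \eqref{bahadur} with the average of $\psi_\tau$ taken over $i>n_1$.

By Lemma \ref{L4}, that average differs from the full average by $O(\sqrt{n_1\log n_1}/N)$ in expected supremum norm. Minimality of $n_1$ gives $\eps\gtrsim L^{-4}$ in the first epoch. Hence $\sqrt{n_1\log n_1}\lesssim n_1\eps^2\lesssim Nb_N$, and \eqref{bahadur} follows.

\emph{Weak convergence.} If $\sqrt N\,b_N\to0$, then $s\ell_N=o(\sqrt N)$ and $n_1=o(N)$. By Lemma \ref{L4}, the class $\{\psi_\tau\}$ has an envelope with bounded fourth moment. Its oscillation on an interval of length $x$ has second moment $O(x)$, so its $L^2$ bracketing numbers at radius $\epsilon$ are $O(\epsilon^{-2})$, uniformly in $N$. These are the Lindeberg, continuity and entropy conditions of the bracketing central limit theorem for triangular arrays \citep[Theorem 2.11.9]{VW}. That theorem and \eqref{bahadur} finish the proof.
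\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The scores entering $\hat\Gamma$ were fitted in an epoch of length $n\ge N/8$, for which $\eps=o(N^{-1/4})$. The previous proof showed that $\E(\hat D_t-D_t^*)^2\lesssim\eps$. By the Cauchy--Schwarz inequality and the bounded fourth moments of $\psi_t$,
\begin{equation}\label{cov}
\E\sum_{t,t'}|\hat\Gamma(t,t')-\Gamma(t,t')|\lesssim k^2(\sqrt\eps+n^{-1/2})\to0,
\end{equation}
where the sum is over anchors. By Lemma \ref{L4}, $\Gamma$ is bounded and uniformly H\"older continuous of order $1/2$. Uniform consistency follows.

The variances are bounded below. For quantiles this follows from $f\le K$ and $\E(X^\top u^*)^2=a^\top\Sigma^{-1}a\ge c$. For ES, consider $\int\tau^{-1}\min(Y-Q_\tau,0)\,d\mu(\tau)$. Given $X$, it vanishes with probability at least $1-\tau_+$, and it is at most $-\tau_-/(2K)$ with probability at least $\tau_-/2$. Its conditional variance is therefore at least $c$, and so $\operatorname{Var}(\int\tau^{-1}\psi_\tau\,d\mu)\ge c$ for every $\mu$. The last claim of the theorem now follows from \eqref{bahadur} and Lyapunov's theorem.

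For the band, it suffices to consider subsequences along which $\Gamma$ converges uniformly, by the Arzel\`a--Ascoli theorem. Let $\mathbb G$ be the limit in Theorem \ref{T2}, standardized to unit variance. Then $\sup_\tau\sqrt N|\tilde\phi_N-\phi|/\hat\sigma$ converges in law to $\sup|\mathbb G|$.

For positive semidefinite matrices, the squared Frobenius norm of $U^{1/2}-U'^{1/2}$ is at most the trace norm of $U-U'$ \citep{PS}. By \eqref{cov}, Gaussian vectors on the anchors with covariances $\hat\Gamma$ and $\Gamma$ can thus be coupled at Euclidean distance $o_p(1)$. The Gaussian processes with covariance $\Gamma$ have increment variances $O(|\tau-\tau'|)$, so they are tight in $C(\T)$. The anchors become dense. Hence the conditional law of $\max_t|\xi_t|/\hat\sigma(t)$ converges in probability to the law of $\sup|\mathbb G|$. This law has no atoms, since it gives mass at most $4\epsilon(1+\E\sup|\mathbb G|)$ to any interval of radius $\epsilon$ \citep[Corollary 2.1]{CCK}. The coverage therefore tends to $1-\alpha$.
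\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Put $r=C_0\sqrt{s\ell_N/N}$ and $s'=s-1$. Let $X^0$ consist of an intercept and $p-1$ independent uniform signs. We prove each term of the bounds separately.

\emph{The terms involving a power of $N$.} Fix a smooth function $\chi$ supported in $(0,1)$ with $\chi(1/2)>0$ and $|\chi''|\le1/2$. Divide $\T$ into $J\le N$ intervals of length $x$, with left endpoints $\tau_1,\dots,\tau_J$. Given vectors $z_1,\dots,z_J$ of norm at most one with $|X^\top z_j|\le1$ almost surely, define on $[0,1]$
\[
\vt^*(\tau)=\frac{\tau^2}2e_1+x^2\sum_{j=1}^J\chi\Big(\frac{\tau-\tau_j}x\Big)z_j,\qquad\beta^*=\dot\vt^* .
\]
Let $Y=X^\top\beta^*(U)$, with $U$ uniform on $[0,1]$ and independent of $X$. The map $\tau\mapsto X^\top\beta^*(\tau)$ has derivative in $[1/2,3/2]$, and it fixes $0,\tau_-,\tau_+,1$. So \eqref{model} holds, and $2/3\le f\le2$ on $(0,1)$. If $\|\beta-\beta^*(\tau)\|_2\le1/K$, then $X^\top\beta\in(0,1)$ outside an event of probability $O(K^{-2})$. For the designs below, which have bounded fourth moments, the Cauchy--Schwarz inequality then verifies Assumption \ref{A2}.

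For (iii), take $X=X^0$ and independent uniform $z_j\in\{e_l,-e_l\}$. The two values of $\theta_l^*(\tau_j+x/2)$ differ by at least $cx^2$. With $J=\lfloor cN^{1/4}\rfloor$, the final state identifies each $z_j$ with probability at least $3/4$. By Fano's inequality it has at least $c$ bits of information about each $z_j$. Independence gives $M\ge cJ$.

For (i) and (ii), the Gilbert--Varshamov bound provides at least $e^{s'/8}$ sign vectors on coordinates $2,\dots,s$, with pairwise Hamming distances at least $s'/4$. Divide them by $B\sqrt{s'}$, where $B^2=2\log(24N)$. The scaled vectors are $1/B$-separated. Draw the $z_j$ independently and uniformly from them, and let $X$ have the law of $X^0$ conditioned on $\max_j|X^\top z_j|\le1$. By Hoeffding's inequality the excluded event has probability at most $1/12$. So $X$ is sub-Gaussian. Since $\E(z^\top X^0)^4\le3$ for unit $z$, we also have $\Sigma\succeq I/2$.

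Changing $z_j$ moves $\theta^*(\tau_j+x/2)$ by at least $cx^2/B$. At a point where $|\chi'|$ is maximal, it moves $\beta^*$ by at least $cx/B$. These distances exceed $2r$ if we take $J=\lfloor c(rB)^{-1/2}\rfloor$ for (i) and $J=\lfloor c(rB)^{-1}\rfloor$ for (ii). The condition on $s\ell_N\log N$ ensures that $J\ge1$. Fano's inequality and independence give $M\ge csJ$, which yields the stated terms.

\emph{The term $p/\ell_N$.} This is a hidden-coordinate argument of the kind used by \citet{Shamir}, \citet{SD} and \citet{Braverman}. Fix any level. Let $X=X^0$ and $Y=\omega\sum_{l\in S}e_l^\top X+\xi$. Here $\xi$ is independent standard Laplace noise, $S$ is a uniform $s'$-subset of $\{2,\dots,p\}$, and $\omega=8r/\sqrt{s'}$. The assumptions hold, and the slopes in both $\beta^*$ and $\theta^*$ equal $\omega$ on $S$ and zero elsewhere.

Let $\hat S$ contain the slopes whose estimates exceed $\omega/2$, and replace it by the empty set if $|\hat S|>2s'$. When the error is at most $r$, at most $s'/16$ coordinates are misclassified. So a uniform element of $S$ lies in $\hat S$ with probability above $0.7$. We can therefore fix a set $S_0$ of size $s'-1$ such that $P_l(l\in\hat S)$ averages at least $0.7$ over the other $p-s'$ slopes $l$. Here $P_l$ is the law with $S=S_0\cup\{l\}$.

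Define $P_0$ by replacing the extra covariate in the equation for $Y$ with an independent unobserved sign. The average of $P_0(l\in\hat S)$ is at most $2s'/(p-s')<0.1$. Hence the laws of the sequence of states under $P_l$ and $P_0$ are at average total variation distance at least $0.6$.

For observation $i$, the likelihood ratio of $P_l$ to $P_0$ is $1+X_{il}\alpha_i$. The variable $\alpha_i$ depends only on $Y_i-\omega\sum_{l'\in S_0}X_{il'}$, and $|\alpha_i|\le\omega$ because the Laplace log-density is $1$-Lipschitz. Let $\mathcal F_i$ be generated by the first $i$ states. Their likelihood ratio is the $P_0$-martingale
\[
\Lambda_{i,l}=\Lambda_{i-1,l}(1+\rho_{i,l}),\qquad\rho_{i,l}=\E_0(X_{il}\alpha_i\mid\mathcal F_i).
\]
Under $P_0$, the signs $X_{il}$ are independent of each other and of $(\mathcal F_{i-1},\alpha_i)$. The new state carries at most $M$ bits of information about them in total. By Jensen's and Pinsker's inequalities,
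\[
\sum_l\E_0\rho_{i,l}^2\le\omega^2\sum_l\E_0\{\E_0(X_{il}\mid\mathcal F_i,\alpha_i)^2\}\le2\omega^2M .
\]
Stop $\Lambda_{i,l}$ when it first leaves $[3/4,5/4]$. By orthogonality of its increments and Chebyshev's inequality, this happens with probability at most $25\sum_i\E_0\rho_{i,l}^2$. The total variation distance $\E_0(1-\Lambda_{N,l})_+$ is at most $1/4$ plus that probability. Averaging over $l$ gives
\[
0.6\le\frac14+\frac{50\,\omega^2NM}{p-s'} .
\]
Since $\omega^2N\le128C_0^2\ell_N$, we conclude that $M\ge cp/\ell_N$.
\end{proof}

\section{Technical Lemmas}

Throughout this section, $\|\beta\|_2,\|\vt\|_2,\|u\|_2\le K$, $\|v\|_2\le K^2$ and $\tau\in\T$, and likewise for primed arguments. Statements about the quantile score's bias and influence function use Assumption \ref{A5}. Differentiating $\E\{\min(Y-y,0)+\tau y\mid X\}$ in $y$ gives $\tau-F(y\mid X)$, where $F$ is the conditional distribution function. Hence
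\begin{equation}\label{orth}
\big|\E\{Z_\tau(\beta)\mid X\}-X^\top\vt^*(\tau)\big|=\Big|\int_{Q_\tau}^{X^\top\beta}\{\tau-F(y\mid X)\}dy\Big|\le\frac K2\big[X^\top\{\beta-\beta^*(\tau)\}\big]^2 .
\end{equation}

\begin{lemma}\label{L1}
The curve $\beta^*$ is $C$-Lipschitz, and $\dot\vt^*=\beta^*$. There is a constant $C_*\ge1$ such that the norm $\|w\|_*=C_*\|\beta\|_2+\|\vt\|_2$ satisfies, for every $\lambda>0$,
\[
\|g-G_\tau(w)\|_\infty\le\lambda\quad\Longrightarrow\quad\|\mathcal S_\lambda(w,g)-w^*(\tau)\|_*\le q\|w-w^*(\tau)\|_*+C\sqrt s\,\lambda .
\]
Under Assumption \ref{A4}, the same holds in the Euclidean norm for $u$, with $\Sigma u-a$ in place of $G_\tau(w)$.
\end{lemma}

\begin{proof}
Write $z=\beta-\beta^*(\tau)$. The first block of $G_\tau(w)$ is $\bar{\mathcal J}z$, where $\bar{\mathcal J}=\int_0^1\mathcal J(\beta^*(\tau)+xz)\,dx$. Assumption \ref{A2} applies for $x\le1/(2K^2)$, and $0\preceq\mathcal J\preceq K\Sigma$ everywhere. Thus $(2K^3)^{-1}I\preceq\bar{\mathcal J}\preceq CI$. At $\beta=\beta^*(\tau')$ this block equals $(\tau'-\tau)\E X$, which proves the Lipschitz bound. The identity $\dot\vt^*=\beta^*$ follows from \eqref{model}.

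Suppose that $y^*$ is $s$-sparse and $\|y'\|_\infty\le\eta\lambda$. Soft-thresholding $y^*+y'$ at $\eta\lambda$ gives a vector that vanishes off the support of $y^*$ and is within $2\eta\lambda\sqrt s$ of $y^*$. Soft-thresholding and projection are nonexpansive. So if $\|y^*\|_2\le K$, they map $y^*+y+y'$ to within $\|y\|_2+2\eta\lambda\sqrt s$ of $y^*$.

For the first block, apply this with $y=(I-\eta\bar{\mathcal J})z$. For small $\eta$ we have $\|y\|_2\le q_0\|z\|_2$, where $q_0=1-\eta/(2K^3)$. For the second block, \eqref{orth} gives $\|y\|_2\le q_0\|\vt-\vt^*(\tau)\|_2+C\|z\|_2^2$. Since $\|z\|_2\le2K$, the claim follows for $q\in(q_0,1)$ once $q_0C_*+2KC\le qC_*$. For $u$, take $y=(I-\eta\Sigma)(u-u^*)$ and note that $\|u^*\|_2\le K$.
\end{proof}

\begin{lemma}\label{L2}
Let $\xi$ be a coordinate of $V_\tau(w)-V_{\tau'}(w')$, or a difference of scores $D_\tau(w,v,u)-D_{\tau'}(w',v',u)$. Put
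\[
r=|\tau-\tau'|+\|w-w'\|_2+\|v-v'\|_2^2,
\]
omitting the last term when $v$ does not appear. Then $\E\xi^2\le Cr$, and
\begin{equation}\label{mgf}
\log\E e^{z(\xi-\E\xi)}\le Crz^2\qquad\text{for }|z|\le c .
\end{equation}
The coordinates of $V_\tau(w)$ and of $XX^\top u-a$ satisfy \eqref{mgf} with $r=1$. The scores have bounded fourth moments and are $C$-Lipschitz in $u$ as elements of $L^2$.
\end{lemma}

\begin{proof}
We have $\log\E e^{z(\xi-\E\xi)}\le\E(e^{z\xi}-1-z\xi)$. So it suffices to show that $\E|\xi|^m\le C^mm!\,r$ for $m\ge2$. Note that $r\le C$ and
\[
|Z_\tau(\beta)-Z_{\tau'}(\beta')|\le|X^\top(\beta-\beta')|+|\tau-\tau'|\,|X^\top\beta'| .
\]
Changing one argument at a time writes $\xi$ as a bounded number of terms of two kinds. Terms of the first kind have sub-exponential norm $O(\sqrt r)$, because a product of two sub-Gaussian variables is sub-exponential. They satisfy the moment bound. Terms of the second kind have the form $W\{\I(Y\le X^\top\beta)-\I(Y\le X^\top\beta')\}$, where $W$ is a function of $X$ with $\|W\|_{\psi_1}\le C$. Conditioning on $X$ bounds their $m$-th absolute moment by
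\[
K\E\{|W|^m|X^\top(\beta-\beta')|\}\le C(\E W^{2m})^{1/2}\|\beta-\beta'\|_2\le C^mm!\,r .
\]
The remaining claims follow from $|Z_\tau(\beta)-\min(Y,0)|\le|X^\top\beta|$, Assumption \ref{A2} and H\"older's inequality. Here $\min(Y,0)$ is sub-exponential because $X$ contains an intercept.
\end{proof}

\begin{lemma}\label{L3}
Let $z=\beta-\beta^*(\tau)$. For the ES target,
\[
|\E D_\tau-\phi(\tau)|\lesssim\|u-u^*\|_2\|\vt-\vt^*(\tau)\|_2+\|z\|_2^2 .
\]
For the quantile target, $\dot\beta^*$ is $C$-Lipschitz with norm at most $K^2$, and
\[
|\E D_\tau-\phi(\tau)|\lesssim\big\{\|u-u^*\|_2+\|v-\dot\beta^*(\tau)\|_2+\|z\|_2\big\}\|z\|_2 .
\]
\end{lemma}

\begin{proof}
For ES, \eqref{orth} and $a=\Sigma u^*$ give $\E D_\tau-\phi(\tau)=(u^*-u)^\top\Sigma\{\vt-\vt^*(\tau)\}+O(\|z\|_2^2)$.

For quantiles, write $f_\tau=f(Q_\tau\mid X)$. By Assumption \ref{A5}, $\partial_\tau Q_\tau=1/f_\tau$, which is at most $K$ and is $C$-Lipschitz in $\tau$. Since $\beta^*(\tau)=\Sigma^{-1}\E(XQ_\tau)$, the derivative $\dot\beta^*$ exists and is Lipschitz. It satisfies $X^\top\dot\beta^*(\tau)=1/f_\tau$, so $\|\dot\beta^*\|_2^2\le K^3$. Moreover,
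\[
F(X^\top\beta\mid X)-\tau=f_\tau X^\top z+O\{(X^\top z)^2\},\qquad f_\tau X^\top v=1+f_\tau X^\top\{v-\dot\beta^*(\tau)\}.
\]
The first relation uses Lipschitz continuity when $|X^\top z|\le1/K$, and $f\le K$ otherwise. Substituting both into the score gives
\[
\E D_\tau-\phi(\tau)=(u^*-u)^\top\Sigma z+O\big(\|v-\dot\beta^*(\tau)\|_2\|z\|_2+\|z\|_2^2\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{L4}
For either target, the oscillation of $\psi$ over $[\tau,\tau+x]\subset\T$ is bounded by a variable $W$ with $\E W^j\le C^jj!\,x$ for all $j\ge1$. Moreover, $S_m(\tau)=\sum_{i\le m}\psi_\tau(X_i,Y_i)$ satisfies
\[
\E\sup_{|\tau-\tau'|\le x}|S_m(\tau)-S_m(\tau')|\lesssim\sqrt{mx\log(2m)}+\log(2m),\qquad\E\sup_\tau|S_m(\tau)|\lesssim\sqrt{m\log(2m)} .
\]
\end{lemma}

\begin{proof}
The ES residual is $\min(Y-Q_\tau,0)+\{\tau Q_\tau-\int_0^\tau Q_y\,dy\}$. Since $Q_\tau$ is nondecreasing, each of the two terms varies by at most $Q_{\tau+x}-Q_\tau$ over the interval. Take $W=2|X^\top u^*|\,|X^\top\{\beta^*(\tau+x)-\beta^*(\tau)\}|$, whose sub-exponential norm is $O(x)$. For quantiles, take $W=C|X^\top u^*|\{x+\I(Q_\tau<Y\le Q_{\tau+x})\}$. The indicator has conditional mean $x$, which gives the moment bound.

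Now divide $\T$ into $m$ equal cells. In each cell, $\log\E\exp(c\sum_{i\le m}W_i)\le C$. So the largest oscillation of $S_m$ within a cell has expectation $O\{\log(2m)\}$. For grid points at distance at most $x+2/m$, the argument for \eqref{mgf} gives
\[
\log\E e^{z\{S_m(\tau)-S_m(\tau')\}}\le Cz^2(mx+1),\qquad|z|\le c .
\]
The expected maximum over the at most $(m+1)^2$ such pairs is at most $C\{\log(2m)+z^2(mx+1)\}/z$, for every $z\in(0,c]$. Optimizing over $z$ proves the first bound. The second follows by taking $x=1$ and using $\E|S_m(\tau_-)|\lesssim\sqrt m$.
\end{proof}

\end{document}
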